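# The Limit of Data-Driven Bandwidth Choice for Counting Jump Curves in Regression Surfaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods that count the jumps of a regression function need a bandwidth, whose best value depends on the unknown smoothness of the continuous part. This paper determines how much of that knowledge the data can replace in two dimensions. We consider noisy pixel averages of a surface with a continuous part of Hölder smoothness $\beta$ and with constant jumps along well-separated curves of Hölder smoothness $\gamma>1$. Only a lower bound $\alpha\ge1$ on $\beta$ and an upper bound on $\gamma$ are given. Define

$$\beta^*=\alpha+\frac1\gamma\max\left\{\frac{2\alpha-1}{8},\ \frac{\alpha}{5+\max(1/\gamma,1/2)}\right\}.$$

Under independent Gaussian errors, one estimator counts the curves consistently at the smallest order of jump size possible with known smoothness, simultaneously for all $\alpha\le\beta<\beta^*$. For $\beta>\beta^*$, every estimator that avoids false jumps on surfaces of smoothness $\alpha$ loses a power of the sample size, and we find that power exactly. The estimator uses order-preserved sample splitting, and its guarantee also holds for independent sub-Gaussian errors. The lower bound uses a continuous edge that has the same power spectrum as a jump.

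*Keywords:* Adaptation; Bandwidth selection; Jump location curve; Minimax lower bound; Nonparametric regression; Sample splitting.

## 1 Introduction

Jump regression analysis studies regression functions that are smooth apart from some discontinuities. In two dimensions (2-D), the discontinuities form curves, such as object boundaries, geological faults and weather fronts. See Qiu (2005) for an overview. This paper concerns the number of these curves.

Consider $n=N^2$ observations

$$Y_{ik}=n\int_{P_{ik}}f(x,y)\,dx\,dy+\varepsilon_{ik},\qquad 1\le i,k\le N,\tag{1}$$

where $P_{ik}=[\frac{i-1}N,\frac iN]\times[\frac{k-1}N,\frac kN]$ is a pixel and the errors are independent with mean zero. The surface has the form

$$f=f_{\rm C}+\sum_{j=1}^{J^*}\delta_jI_{\Omega_j}.\tag{2}$$

Here $f_{\rm C}$ has Hölder smoothness $\beta$, and the regions $\Omega_j$ have well-separated boundary curves of Hölder smoothness $\gamma$. The target is $J^*\ge0$.

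In one dimension (1-D), Xia and Qiu (2015) selected the number of jumps by an information criterion. Wang, Zou and Qiu (2021) removed every tuning parameter except the bandwidth, using the order-preserved splitting of Zou, Wang and Li (2020). They asked whether consistency survives a data-driven choice of the bandwidth, and whether such methods extend to 2-D. We study the two questions together, allowing any rule for choosing the bandwidth.

The difficulty is that a wide window mistakes a steep continuous slope for a jump. Suppose that an estimator must report no jumps on functions of smoothness $\alpha$. In 1-D with Gaussian errors, a jump of size $\delta$ and a ramp of width $\delta^{1/\alpha}$ have Kullback–Leibler divergence $O(n\delta^{2+1/\alpha})$. Hence no jump of smaller order than $n^{-\alpha/(2\alpha+1)}$ can be counted, however smooth the true function is. In 2-D, weak evidence about the sharpness of an edge can be accumulated along its length. But the edge has to be tracked, and the slopes to be excluded are narrower than the tracking error.

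Earlier work in 2-D addresses other questions. Korostelev and Tsybakov (1993) developed the minimax theory of edge estimation, and Henneuse (2024) studied the geometry and topology of jump sets. Ofir et al. (2020) examined how faint an edge can be found by matched filters. Arias-Castro, Candès and Durand (2011) found the detection threshold for a thin band around a smooth curve, up to a logarithmic factor. Arias-Castro, Donoho and Huo (2006) adapted to the smoothness of a filament. The last three papers calibrate against a known background. Limits on adaptation are familiar for confidence sets: bands cannot adapt in general (Low, 1997), while $L^2$ balls adapt over $[\alpha,2\alpha]$ (Robins and van der Vaart, 2006). We know of no corresponding result for jump curves.

To state ours, let $\alpha\ge1$ and $\gamma>1$, and put $s=1/\gamma$, $t=\max(s,1/2)$,

$$\delta_n(\theta)=n^{-\theta/(2\theta+1+s)},\qquad \beta^*=\alpha+s\max\left\{\frac{2\alpha-1}8,\ \frac{\alpha}{5+t}\right\}.\tag{3}$$

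With Gaussian errors and known $\beta$, the smallest countable jumps have order $\delta_n(\beta)$. This rate serves as our benchmark. When only $\beta\ge\alpha$ is known, we prove the following.

- For $\alpha\le\beta<\beta^*$, a single estimator attains the benchmark up to a constant factor.
- For $\beta\ge\beta^*$, the best attainable exponent is that of $\delta_n(\beta^*)$. It cannot be improved even when $f_{\rm C}=0$.

For example, $\beta^*=35/16$ when $\alpha=\gamma=2$. The two terms in (3) come from two tests of sharpness, based on products of two and of three independent estimates of the jump size. The lower bound shows that no other use of the data improves the exponent.

Section 2 presents the estimator, and Section 3 shows that its range of adaptation cannot be extended beyond $\beta^*$. Section 4 discusses implementation, and Section 5 concludes. The theorems and the benchmark are proved in the Supplementary Material.

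## 2 Counting jump curves without a given bandwidth

### 2.1 Proposed method

The inputs are $\alpha\ge1$ and an integer order $q\ge2\alpha$. For simplicity, $N$ is a power of two. A *dyadic* number is one of the form $2^{-j}\in[1/N,1]$. Let $x_i$ be the center of column $i$, and put $\lambda=\log n$ and $\Lambda=e^{\sqrt\lambda}$.

**Splitting.** Divide the data into four order-preserved parts $\mathcal Z^{(\nu)}=\{Y_{ik}:k\equiv\nu \bmod 4\}$, $\nu=1,\dots,4$. For a dyadic $h$ with $m=Nh/4\ge1$, let

$$\rho(v)=(1-|v|)_+-(1-|v|/K)_+P(v/K).$$

The polynomial $P$ has degree at most $q-2$ and is determined by $\sum_{l\in\mathbb Z}\rho(l/m)l^j=0$ for $0\le j\le q-2$. The large integer $K$ depends only on $q$. Define

$$D_\nu(i,y;h)=\sum_lw_l\,Y_{i,\,4(l+\lfloor Ny/4\rfloor)+\nu},\qquad w_l=\rho\Big(\frac lm\Big)-\rho\Big(\frac{l+1}m\Big).$$

This is an upper local average minus a lower one, corrected for polynomial trends. Its response to an upward jump is almost nonnegative at every offset.

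Let $b_1$ and $b_2$ be the largest dyadic numbers not exceeding $\lambda^{-4}$ and $\lambda^{-3}$. A *box* is a set $U\times V\subset[0,1]^2$ with $U=[jb_1,(j+1)b_1]$ and $V=[(k-1)b_2,(k+2)b_2]$, for integers $j,k$. Each box is examined separately, with $D_\nu(i,y;h)$ set to zero unless $[y-(K+1)h,\,y+(K+1)h]\subset V$.

**Tracking.** For dyadic $H\ge4/N$ and $b\le b_1$, divide $U$ into intervals $B$ of length $b$. Let $\mathcal G_B$ be a smallest subset of

$$\{\tilde g\in C^q(B):\ |\tilde g|\le2,\ |\tilde g^{(q)}|\le H(\lambda/b)^q\}$$

that is an $H/16$-net of this set in the supremum norm. On each $B$, let $\widehat g$ maximize over $\tilde g\in\mathcal G_B$ the absolute value of

$$T_B(\tilde g)=\frac1{Nb}\sum_{x_i\in B}D_1(i,\tilde g(x_i);H).$$

**Testing sharpness.** Take dyadic $h\ge4/N$ and $a\le b$, and take $k_1,k_2\in\{0,1,2,4,8,\dots\}$ with $k_1\le N$ and $k_2\le Na$. Divide $U$ into intervals $A$ of length $a$ and center $x_A$. A *window* $W=(A,k,j)$, with integers $|k|\le k_1$ and $|j|\le k_2$, follows the path

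$$y_W(x)=\widehat g(x)+\frac h8\Big\{k+j\,\frac{x-x_A}a\Big\},\qquad x\in A.$$

Let $M$ be the number of windows and $S=2k_2+1$ the number of slopes. For $\nu=2,3,4$, put

$$Z_\nu(W)=\frac{\sqrt{nha}}{Na}\sum_{x_i\in A}D_\nu(i,y_W(x_i);h),$$

and define

$$T_2=\sum_WZ_2Z_3,\qquad T_3=\sum_WZ_2Z_3Z_4,\qquad \Delta=\Lambda\sqrt{nha}\,h^\alpha.$$

Call $(H,b,h,a,k_1,k_2)$ *admissible* if $S\Delta^2\le1$ and $ha\sqrt M\le1$. Flag the box if some admissible choice gives

$$T_2>M\Delta^2+\Lambda\sqrt M\qquad\text{or}\qquad |T_3|>\Delta T_2+\Lambda\sqrt M.\tag{4}$$

The summands of $T_2$ are product statistics of the kind that Wang et al. (2021) used for false discovery rate control. On a continuous surface, all window means are at most $\Delta$ in size. The first test asks whether their total energy is too large for this bound. The second asks whether the energy is too concentrated.

**Counting.** Repeat these steps with $x$ and $y$ exchanged. The estimate $\widehat J$ is the number of connected components of the $1/\lambda$-neighborhood of the union of all flagged boxes.

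### 2.2 Theoretical justifications

Let $\|u\|_\beta$ denote the Hölder norm. With $k=\lceil\beta\rceil-1$, it is the maximum of the supremum norms of the derivatives of order at most $k$ and the $(\beta-k)$-Hölder constants of those of order $k$. Let $\Gamma_j$ be the boundary of $\Omega_j$ relative to $[0,1]^2$, and fix any $L\ge2$.

**Assumption 1** (*Surface*). We have $\|f_{\rm C}\|_\beta\le L$ and $|\delta_j|\ge\delta$ for all $j$. The sets $\Gamma_j$ are nonempty, connected and at mutual distances at least $1/L$.

**Assumption 2** (*Curves*). For every $z\in\Gamma_j$ and $0<u\le1/L$, there is $z'\in\Gamma_j$ with $|z'-z|\le u$ such that the square with center $z'$ and half-side $u/L$ lies in $[0,1]^2$. On this square, possibly after exchanging $x$ and $y$, either $I_{\Omega_j}$ or $1-I_{\Omega_j}$ equals $I_{\{y\ge g(x)\}}$ almost everywhere. Here $g:\mathbb R\to\mathbb R$ has $\|g\|_\gamma\le L$, and its graph passes through $z'$.

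Assumption 2 allows closed curves and corners. Write $\mathcal F(\beta,\gamma,\delta)$ for the surfaces (2) that satisfy both assumptions, including those with $J^*=0$.

**Theorem 1.** *Suppose that the errors are independent with $\mathbb Ee^{u\varepsilon_{ik}}\le e^{\sigma^2u^2/2}$ for all real $u$. Let $\alpha\ge1$, $q\ge2\alpha$, $1<\gamma\le q$ and $\alpha\le\beta<\beta^*$. Then there is a constant $C_0$ such that*

$$\sup_{f\in\mathcal F(\beta,\gamma,C_0\delta_n(\beta))}\Pr(\widehat J\ne J^*)\to0.$$

The constant $C_0$ depends on $\beta$, $\gamma$, $L$ and $\sigma$. The estimator uses none of them.

## 3 Limits of data-driven bandwidth selection

Throughout this section, the errors are i.i.d. $N(0,\sigma^2)$ with $\sigma>0$. Estimators are allowed to know $\sigma$, $L$ and $\gamma$.

### 3.1 Definition of the adaptive exponent

Call an estimator $\widetilde J$ *$\alpha$-honest* if $\sup_{\|f\|_\alpha\le L}\Pr(\widetilde J\ne0)\to0$. Any estimator that is uniformly consistent on some class $\mathcal F(\alpha,\gamma,\delta)$ has this property. The *adaptive exponent* $\varrho(\alpha,\beta,\gamma)$ is the supremum of all $\varrho$ for which some $\alpha$-honest estimator is uniformly consistent on $\mathcal F(\beta,\gamma,n^{-\varrho})$.

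### 3.2 Construction of a continuous imitation

Blurring a jump removes its high-frequency energy, and this loss can be detected. We keep the energy and move it instead. Take $\alpha_1>\alpha$. Let $\phi$ be smooth and odd, with $\phi=0$ on $[-1,1]$ and $\phi(\omega)=\omega^{2\alpha_1}$ for $\omega\ge2$. With the Fourier transform $\widehat u(\omega)=\int u(y)e^{-\mathrm i\omega y}dy$, define the real functions

$$\Psi_z=I_{[0,\infty)}+R_z,\qquad \widehat R_z(\omega)=\frac{e^{\mathrm iz\phi(\omega)}-1}{\mathrm i\omega},\qquad 0\le z\le1.\tag{5}$$

Each $\Psi_z$ has the Fourier modulus of the step $\Psi_0$. In $\Psi_1$, different frequencies are displaced by different amounts, as in the diffraction pattern of a straight edge. This dispersion makes $\|\Psi_1\|_\alpha$ finite. We place the two profiles along a random curve, whose uncertain position hides the displacement.

Signals with equal power spectra are also used for lower bounds in multi-reference alignment, and we borrow a moment comparison from that setting (Bandeira, Niles-Weed and Rigollet, 2020).

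### 3.3 Theoretical justifications

Let $\mathcal H=\{g:\|g-1/2\|_\gamma\le1/4\}$. The region above any graph in $\mathcal H$ satisfies Assumption 2.

**Theorem 2.** *Let $\alpha\ge1$, $\gamma>1$ and $\theta>\beta^*$, and put $f_g=\delta_n(\theta)I_{\{y\ge g(x)\}}$. Under Gaussian errors, every estimator $\widetilde J$ satisfies*

$$\sup_{\|f\|_\alpha\le L}{\Pr}_f(\widetilde J\ne0)+\sup_{g\in\mathcal H}{\Pr}_{f_g}(\widetilde J\ne1)\ge1-o(1).$$

For completeness we also record the benchmark. Its proof uses the unpredictable paths of Benjamini, Pemantle and Peres (1998), which Arias-Castro et al. (2008) brought to detection problems.

**Proposition 1.** *Let $\beta\ge1$ and $\gamma>1$. Under Gaussian errors, there is $c_0>0$ such that no estimator is uniformly consistent on $\mathcal F(\beta,\gamma,c_0\delta_n(\beta))$, even when $\beta$ is known.*

**Corollary 1.** *Under Gaussian errors, for all $\beta\ge\alpha\ge1$ and $\gamma>1$,*

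$$\varrho(\alpha,\beta,\gamma)=\frac{\min(\beta,\beta^*)}{2\min(\beta,\beta^*)+1+1/\gamma}.$$

*The estimator $\widehat J$ attains every smaller exponent, simultaneously for all $\beta\ge\alpha$ and $1<\gamma\le q$.*

*Proof.* Theorem 2 and Proposition 1 bound $\varrho$ from above. Theorem 1 with $\beta=\alpha$ shows that $\widehat J$ is $\alpha$-honest, and it gives the claim for $\beta<\beta^*$. If $\beta\ge\beta^*$, the class is contained in the one with any smoothness $\beta'\in[\alpha,\beta^*)$ and a larger $L$. Apply Theorem 1 to that class and let $\beta'\uparrow\beta^*$. ∎

## 4 Implementation

### 4.1 Computation

There are $O(\lambda^7)$ boxes and $O(\lambda^6)$ parameter choices. Each net has at most $n^C$ elements, with $C$ depending only on $q$, and does not depend on the data. Once the nets are tabulated, the running time is therefore polynomial. The thresholds in (4) are designed for the asymptotic analysis, and we make no claim about performance at moderate sample sizes.

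### 4.2 Guidelines on the smoothness bound

The second-order test determines $\beta^*$ when $(2\alpha-1)(1+t)\ge4$, and the third-order test determines it otherwise. For $\gamma\ge2$, the change occurs at $\alpha=11/6$. The table gives values for $\gamma=2$.

| $\alpha$ | $\beta^*$ | Exponent at $\beta=\alpha$ | Exponent for $\beta\ge\beta^*$ | Deciding statistic |
|---|---|---|---|---|
| 1 | 12/11 | 2/7 | 8/27 | $T_3$ |
| 2 | 35/16 | 4/11 | 35/94 | $T_2$ |
| 3 | 53/16 | 2/5 | 53/130 | $T_2$ |

We always have $\alpha<\beta^*<5\alpha/4$. Thus the smoothness can be understated by a definite margin at no cost in rate, but no bandwidth selector is rate-optimal over a wide range.

## 5 Concluding Remarks

For the planar model (1)–(2) with Gaussian errors, $\beta^*$ separates free adaptation from adaptation at a polynomial cost. Several questions remain. At $\beta=\beta^*$ we determine the exponent, but not whether a subpolynomial factor is lost. We have not treated $\alpha<1$, $\gamma\le1$, dependent errors or higher dimensions. Finally, Theorem 1 concerns the estimator of Section 2. It does not establish consistency of the particular cross-validated bandwidth proposed by Wang et al. (2021).

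## Supplementary Material

Throughout, $n$ is large. The constants $c,C>0$ do not depend on $n$ or $f$, and $C_q$ depends only on $q$. In particular, $C_q$ does not depend on $K$.

### S1 Proof of Theorem 1

**Properties of the filter.** Divide the equations for $P$ by $Km$ and write them in the variable $l/(Km)$. Their matrix is then a Riemann sum for the positive definite matrix $\big(\int(1-|v|)_+v^{i+j}dv\big)_{i,j}$, and their right-hand sides are at most $1/K$ in size. So for large $K$, uniformly in $m$, the coefficients of $P$ are at most $C_q/K$ in size. Hence

$$|\rho(v)-(1-|v|)_+|\le\frac{C_q}KI_{\{|v|\le K\}},\qquad \sum_l|w_l|\le C,\qquad \sum_lw_l^2\le\frac C{Nh}.\tag{6}$$

The statistic $D_\nu(i,y;h)$ uses pixels within distance $(K+1)h$ of $y$. When it is not set to zero, it has two further properties.

**(F1)** Constants contribute nothing to its mean, and $f_{\rm C}$ contributes at most $Ch^\beta$ in size. Indeed, summation by parts shows that the weights annihilate polynomials of degree less than $q$, and $\beta<q$.

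**(F2)** If $|g'|\le L$ and $Nh\ge8(8+L)$, the contribution of the indicator of the region above $g$ is an average of values $\rho(v)$ with $|v-\{g(x_i)-y\}/h|\le1/8$. Indeed, as a function of $l$, the pixel mean is an average of steps $I_{\{l\ge u\}}$. Each $u$ is an integer with $|u-N\{g(x)-y\}/4|\le2$ for some $x$ in the column, and $\sum_{l\ge u}w_l=\rho(u/m)$.

We analyze one orientation, since the other is identical. Condition on $\mathcal Z^{(1)}$. Put $\mu_\nu(W)=\mathbb EZ_\nu(W)$ and $\bar\mu=\max_\nu|\mu_\nu|$.

**Lemma 1.** *With probability tending to one, uniformly in $f$, all boxes and parameter choices satisfy*

$$\max_{p=2,3}|T_p-\mathbb ET_p|\le E,\qquad E^2=\Lambda\Big\{M+S\sum_W(\bar\mu^2+\bar\mu^4)\Big\}.$$

*On this event, no box disjoint from $\bigcup_j\Gamma_j$ is flagged.*

*Proof.* Windows over different intervals $A$ are independent. For $W=(A,k,j)$ and $W'=(A,k',j')$, (6) gives $|\mathrm{Cov}(Z_\nu(W),Z_\nu(W'))|\le c_{WW'}$. Here $c_{WW'}$ is $C$ times the fraction of columns in which the two paths are within $2(K+1)h$.

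For fixed $W$ and $j'$, we have $\sum_{k'}c_{WW'}\le C$. The paths differ by an affine function and $k_2\le Na$, so also $c_{WW'}\le C/(1+|j-j'|)$. Therefore

$$\sum_{W'}c_{WW'}\le CS,\qquad \sum_{W'}c_{WW'}^2\le C\min(S,\lambda),\qquad \sum_{W'}c_{WW'}^3\le C.$$

Expand $T_p$ into products of means and centered variables. The parts of the sample are independent, so a term with $i\ge1$ centered factors has variance at most

$$\sum_{W,W'}\{\bar\mu(W)\bar\mu(W')\}^{p-i}c_{WW'}^i\le\sum_W\bar\mu(W)^{2(p-i)}\sum_{W'}c_{WW'}^i.$$

Thus $\mathrm{Var}\,T_p\le C\lambda E^2/\Lambda$. By Chebyshev's inequality and a union bound, the first claim fails with probability at most $C\lambda^{14}/\Lambda\to0$.

In a box that meets no $\Gamma_j$, the jump part of $f$ is constant. For admissible choices, (F1) gives $\bar\mu\le\Delta\le1$, so $E\le\sqrt{3\Lambda M}$. Also $\mathbb ET_2\le M\Delta^2$, so the first inequality in (4) fails.

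Since $f_{\rm C}$ is Lipschitz, $|\mu_2-\mu_3|\le C\sqrt{nha}/N=C\sqrt{ha}$. Using $|\mu_2\mu_3|\le\mu_2\mu_3+(\mu_2-\mu_3)^2/2$, we obtain

$$|\mathbb ET_3|\le\Delta(\mathbb ET_2+CMha)\le\Delta T_2+E+C\sqrt M.$$

So the second inequality in (4) also fails. ∎

Call a box *regular* if on it $f=f_{\rm C}+\text{constant}+\delta I_{\{y\ge g(x)\}}$ almost everywhere, where $|\delta|\ge C_0\delta_n(\beta)$, $\|g\|_\gamma\le L$, and $g(U)$ lies in $V$ at distance at least $b_2/2$ from its ends. Choose dyadic $H\asymp n^{-1/(2\beta+1+s)}$, so that $\delta_n(\beta)\asymp H^\beta$. Choose dyadic $b$ such that $\ell=b/\lambda$ lies between $c_1H^s/2$ and $c_1H^s$, where $c_1$ is a small constant.

**Lemma 2.** *If $C_0$ is large, then with probability tending to one, the function $u=g-\widehat g$ satisfies*

$$|u|\le\Lambda H,\qquad |u'|\le\frac{\Lambda H}b,\qquad |u(x)-u(x')-u'(x')(x-x')|\le\Lambda H\Big|\frac{x-x'}b\Big|^{1/t}$$

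*on every interval $B$ of every regular box.*

*Proof.* The unit ball of $C^q[0,1]$ has $\epsilon$-entropy at most $C\epsilon^{-1/q}$ in the supremum norm (Kolmogorov and Tikhomirov, 1961). After rescaling $B$ to $[0,1]$, each candidate is a Taylor polynomial of degree less than $q$, bounded by $C\lambda^q$, plus a remainder of $C^q$ norm at most $H\lambda^q$. Hence $\log|\mathcal G_B|\le C\lambda$.

Let $\bar\rho_B(\tilde g)$ be the contribution of the unit step to the mean of $T_B(\tilde g)$. By (6), (F1) and a sub-Gaussian union bound, with probability tending to one,

$$|T_B(\tilde g)-\delta\bar\rho_B(\tilde g)|\le CH^\beta+C\sqrt{\lambda/(nbH)}\le C_1H^\beta$$

for all regular boxes, intervals and candidates.

Smooth $g$ at scale $\ell$ with a smooth, compactly supported kernel of order $q$. This changes $g$ by at most $C\ell^\gamma$ and gives a $q$th derivative bounded by $C\ell^{\gamma-q}$. For small $c_1$, some $\tilde g\in\mathcal G_B$ is therefore within $H/8$ of $g$. By (F2) and (6), it has $\bar\rho_B(\tilde g)\ge1/2$.

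Take $C_0$ so large that $|\delta|\ge\max(8C_1,1)H^\beta$. Then $|\bar\rho_B(\widehat g)|\ge1/4$. Since $|\rho|\le2$, at least one eighth of the columns have $|u(x_i)|\le(K+1)H$. Among them are $q$ columns at mutual distances at least $cb$.

After rescaling $B$ to $[0,1]$, the function $u$ is a polynomial of degree less than $q$ plus a remainder whose $\gamma$-norm is at most $C(b^\gamma+H\lambda^q)\le CH\lambda^q$. Lagrange interpolation at the $q$ columns bounds the coefficients of the polynomial by $CH\lambda^q$. So the rescaled $u$ has $\gamma$-norm at most $CH\lambda^q$. The three bounds follow because $1/t=\min(\gamma,2)$. ∎

In a regular box, let $\rho_\nu(W)$ be the contribution of the unit step to $\mu_\nu(W)/\sqrt{nha}$, and let $\bar\rho=\max_\nu|\rho_\nu|$. Let $m_0=b_1/a$ be the number of intervals $A$.

**Lemma 3.** *Suppose that $Nh\ge8(8+L)$, that no $D_\nu$ in the windows is set to zero, and that each $A$ has a window $W_A=(A,k_A,j_A)$ with $|y_{W_A}-g|\le h/4$ on $A$. If $K$ is large enough in terms of $q$, then*

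$$\sum_W\bar\rho^2\le C\lambda m_0,\qquad \sum_W\rho_2\rho_3\rho_4\ge m_0/16.$$

*If $k_2=0$, then also $\sum_W\rho_2\rho_3\ge m_0/8$.*

*Proof.* By (6) and (F2), $\rho_\nu(W_A)\ge1/2$, and $\rho_\nu(W)\ge-C_q/K$ for every $W$. The response of window $W=(A,k,j)$ in column $i$ is at most

$$I_{\{|z|\le2\}}+(C_q/K)I_{\{|z|\le2K\}}$$

in size, where $z=\{y_W(x_i)-y_{W_A}(x_i)\}/h$. Summing over $k$, or averaging over the columns, gives

$$\sum_k\bar\rho(A,k,j)\le C_q,\qquad \max_k\bar\rho(A,k,j)\le\frac{C_q}{1+|j-j_A|}.$$

So for each $A$, $\sum_{k,j}\bar\rho^2\le C\lambda$ and $\sum_{k,j}\bar\rho^{5/2}\le C_q$.

A negative product has a negative factor, whose size is at most $\min(C_q/K,\bar\rho)$. Hence $\rho_2\rho_3\rho_4\ge-(C_q/K)^{1/2}\bar\rho^{5/2}$, and each $A$ contributes at least $1/8-C_qK^{-1/2}$ to the cubic sum. When $k_2=0$, each $A$ contributes at least $1/4-C_q/K$ to the quadratic sum in the same way. Now fix $K$ large. ∎

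**Every regular box is flagged.** Work on the events of Lemmas 1 and 2. Rule (4) is unchanged by $Y\mapsto-Y$, so we may assume $\delta>0$. Write $x\doteq y$ if $\Lambda^{-C}\le x/y\le\Lambda^C$, and $x\ll y$ if $x\le n^{-c}y$. Since $\beta<\beta^*$, we can choose $\tau>0$ satisfying one of

$$\text{(i)}\quad\frac{2(\beta-\alpha)}{2\alpha-1}<\tau<\frac s4,\qquad\qquad\text{(ii)}\quad\frac{\beta-\alpha}\alpha<\tau<\frac s{5+t}.$$

Put $r=H^\tau$. In case (i), let $t_1=1$ and $k_2=0$. In case (ii), let $t_1=t$ and $k_2\asymp r^{t-1}$. In both cases take

$$h\asymp rH,\qquad a\asymp br^{t_1}/\Lambda^2,\qquad k_1\asymp\Lambda^2/r.$$

We have $Nh\asymp H^{\tau-(2\beta-1+s)/2}\gg1$. It follows that $a\ge1/N$, $k_1\le N$ and $k_2\le Na$. By Lemma 2, all paths lie within $C\Lambda^2H$ of $g$, so no $D_\nu$ is set to zero. Rounding $u(x_A)$, and in case (ii) also $u'(x_A)$, to the grid of paths gives the windows $W_A$ of Lemma 3.

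Let $\zeta=\delta\sqrt{nha}$ and $\zeta_0=H^\beta\sqrt{nha}\le\zeta$. Then

$$m_0\doteq H^{-s}r^{-t_1},\quad S\doteq r^{t_1-1},\quad M\doteq H^{-s}r^{-2},\quad \zeta_0^2\doteq r^{1+t_1},\quad \Delta/\zeta_0\doteq H^{\alpha-\beta}r^\alpha\ll1.$$

Thus $S\Delta^2\ll r^{2t_1}$ and $ha\sqrt M\ll1$, so the choice is admissible.

By (F1), $\mu_\nu=\zeta(\rho_\nu+e_\nu)$ with $|e_\nu|\le Ch^\beta/\delta\le Cr$. Hence $\sum_We_\nu^2\le CMr^2\ll m_0$. Lemma 3 and the Cauchy–Schwarz inequality now give

$$\sum_W\bar\mu^2\le C\lambda m_0\zeta^2,\qquad E^2\le\Lambda^2\{M+Sm_0(\zeta^2+\zeta^4)\},\qquad \mathbb ET_3\ge m_0\zeta^3/17,$$

and in case (i) also $\mathbb ET_2\ge m_0\zeta^2/9$.

In case (i), we have $m_0\gg1$, $m_0\zeta_0^2\gg1$, and

$$\frac M{(m_0\zeta_0^2)^2}\doteq H^sr^{-4}\ll1,\qquad \frac{M\Delta^2}{m_0\zeta_0^2}\doteq H^{2(\alpha-\beta)}r^{2\alpha-1}\ll1.$$

So $E$, $\Lambda\sqrt M$ and $M\Delta^2$ are all negligible relative to $\mathbb ET_2$, and the first inequality in (4) holds.

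In case (ii), the ratios

$$\frac M{(m_0\zeta_0^3)^2}\doteq H^sr^{-5-t},\qquad \frac S{m_0\zeta_0^4}\doteq H^sr^{-3},\qquad \frac S{m_0\zeta_0^2}\doteq H^sr^{t-2}$$

are all $\ll1$. So $E+\Lambda\sqrt M\ll m_0\zeta^3$. Also $\Delta|T_2|\le C\lambda\Delta m_0\zeta^2+E\ll m_0\zeta^3$. Hence the second inequality in (4) holds.

**Conclusion.** Apply Assumption 2 with $u=\lambda^{-2}$. Since $b_1=o(b_2)$ and $b_2=o(\lambda^{-2})$, every point of $\Gamma_j$ is within $\lambda^{-2}$ of a regular box that meets $\Gamma_j$, in one of the two orientations. These boxes are flagged. By Lemma 1, every flagged box meets some $\Gamma_j$.

Consider the $1/\lambda$-neighborhoods of the flagged boxes that meet a given $\Gamma_j$. Each is connected and meets $\Gamma_j$, and together they cover the connected set $\Gamma_j$. Their union is therefore connected. The unions for different $j$ are separated, by Assumption 1. Hence $\widehat J=J^*$. ∎

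### S2 Proof of Theorem 2

For $\alpha_1\ge\alpha$, let $\kappa=\min\{8\alpha_1/(2\alpha_1-1),\,5+t\}$. At $\alpha_1=\alpha$, (3) reads $\beta^*=\alpha(1+s/\kappa)$. By continuity, we can fix $\alpha_1>\alpha$ and $\eta>0$ with $\theta/\alpha_1-1-\eta>s/\kappa$. Put

$$H=n^{-1/(2\theta+1+s)},\quad \delta=H^\theta,\quad H_1=H^{1+\eta},\quad h=\delta^{1/\alpha_1},\quad r=h/H_1,\quad \ell=1/\lceil H^{-s}\rceil.$$

Then $r$ is a positive power of $H$, and

$$r^\kappa/\ell\le n^{-c},\qquad \mu^2:=n\delta^2H_1\ell/\sigma^2\asymp H^\eta.\tag{7}$$

**Step 1: the profile is smooth.** We use van der Corput's lemma (Stein, 1993, Chapter VIII, Section 1.2). If a smooth real phase $\varphi$ has $|\varphi''|\ge A$ on an interval, then on that interval

$$\Big|\int e^{\mathrm i\varphi}u\Big|\le CA^{-1/2}\Big(\sup|u|+\int|u'|\Big).$$

Decompose $\Psi_1$ by a smooth dyadic partition of the frequencies. The low-frequency part is bounded, as are all its derivatives. The other parts are

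$$\frac1{2\pi}\int\vartheta(2^{-k}\omega)\frac{e^{\mathrm i\{\omega y+\phi(\omega)\}}}{\mathrm i\omega}\,d\omega,\qquad k\ge2,$$

with $\vartheta$ supported in $1/2\le|\omega|\le2$. On the support of the integrand, $|\phi''|\ge c2^{k(2\alpha_1-2)}$. So the $j$th derivative of part $k$ is at most $C2^{k(j-\alpha_1)}$, and its $\alpha$-norm is at most $C2^{k(\alpha-\alpha_1)}$. Summing over $k$ shows that $\Psi_1$ has a version with $\|\Psi_1\|_\alpha<\infty$.

**Step 2: the random curve.** Let $\chi\ge0$ be smooth and supported in $[-1,1]$, with $\sum_{i\in\mathbb Z}\chi(\xi-i)=1$. At every $\xi$, one term of this sum is at least $1/2$. Let $\psi$ be smooth, equal to one on $[-1,1]$, valued in $(0,1]$ on $(-2,2)$, and zero elsewhere. Let $k_0$ be the least integer with $2^{-k_0\gamma}\le r$. With independent standard normal coefficients, set

$$X(\xi)=U_0+U_1\xi+U_2\xi^2+\sum_{k=0}^{k_0}2^{-k\gamma}\sum_{|i|\le2^{k+1}}U_{ki}\,\chi(2^k\xi-i).$$

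On $[-2,2]$ we have $1\le\mathrm{Var}\,X(\xi)\le C$. Take independent copies $X_j$, and define

$$G(\xi)=\sum_{j=0}^{1/\ell}\psi(\xi-j)X_j(\xi-j),\qquad g(x)=\frac12+H_1G(x/\ell).$$

With probability tending to one, all coefficients are at most $\lambda$ in size. In that case $\|g-1/2\|_\gamma\le C\lambda^2H_1\ell^{-\gamma}\to0$, so $g\in\mathcal H$. Moreover $\ell2^{-k_0}\ge ch^s\ge h$, so for $1\le j\le\lceil\alpha\rceil$,

$$|g^{(j)}|\le C\lambda^2(H_1/\ell)(2^{k_0}/\ell)^{j-1}\le h^{1-j}.$$

Rescaling both coordinates by $h$ and using Step 1, we find that

$$f_g^\circ(x,y)=\delta\,\Psi_1\big(\{y-g(x)\}/h\big)$$

has $\|f^\circ_g\|_\alpha\le C\delta h^{-\alpha}\to0$. It therefore suffices to show that the laws of the data under $f_g$ and $f_g^\circ$, averaged over $g$, have Hellinger distance $d_{\rm H}\to0$.

**Step 3: reduction to one strip.** The data (1) are a function of the white noise observation $f\,dx\,dy+\sigma n^{-1/2}dW$, which we allow to be observed on the whole plane. Substitute $x=\ell\xi$ and $y=1/2+H_1\upsilon$. The noise becomes standard, and we consider the drifts $\mu F_z$, where

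$$F_z(\xi,\upsilon)=\Psi_{z(\xi)}\big(\{\upsilon-G(\xi)\}/r\big).$$

The choice $z=0$ gives $f_g$. The choice $z=\sum_{j=0}^{1/\ell}\chi(\cdot-j)$ gives $f_g^\circ$ on the unit square. Pass from one to the other in four steps, each adding the terms in one residue class of $j$ modulo 4.

At a given step, condition on the $X_j$ of the other three classes. The strips $|\xi-j|<2$ of the current class are then independent. Outside them, the two drifts are equal and deterministic. Squared Hellinger distance is jointly convex and is subadditive over products. By (7) and the triangle inequality, it remains to prove that on one strip

$$d_{\rm H}^2\le C\lambda^7r^\kappa.\tag{8}$$

**Step 4: comparison of moments.** Center the strip at zero. There $G=G_0+\psi X$ with $G_0$ fixed, and we compare $F_z$ with $F_{z+\chi}$. Put $Q=F_z-\mathbb EF_z$ and $Q'=F_{z+\chi}-\mathbb EF_{z+\chi}$. By (5), their Fourier transforms in $\upsilon$ are

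$$\widehat Q=e^{\mathrm iz\phi(r\omega)-\mathrm i\omega G_0}\,\frac{e^{-\mathrm i\omega\psi X}-\mathbb Ee^{-\mathrm i\omega\psi X}}{\mathrm i\omega},\qquad \widehat Q'=e^{\mathrm i\chi\phi(r\omega)}\widehat Q.\tag{9}$$

The transform of $\mathbb EF_{z+\chi}-\mathbb EF_z$ vanishes unless $|\xi|\le1$ and $|\omega|\ge1/r$. On that set its modulus is at most $2e^{-\omega^2/2}/|\omega|$. The difference of the means thus affects $d_{\rm H}$ by less than any power of $r$. So we may compare the drifts $\mu Q$ and $\mu Q'$.

The unimodular factors in (9) do not change norms. Computing with the plain step gives

$$\|Q\|^2=\|Q'\|^2\le\int_{-2}^2(|X|+\mathbb E|X|)\,d\xi,$$

and hence $\mathbb Ee^{\|Q\|^2}\le C$.

Let $\mathcal L$ and $\mathcal L'$ be the two mixture likelihood ratios with respect to pure noise. Since $\mathbb EQ=0$, Jensen's inequality gives $\mathcal L\ge\exp(-\mu^2\mathbb E\|Q\|^2/2)\ge c$. The likelihood ratios of two fixed drifts $u,u'$ have inner product $e^{\langle u,u'\rangle}$. Expanding this exponential yields

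$$d_{\rm H}^2\le C\,\mathbb E_0(\mathcal L-\mathcal L')^2=C\sum_{p\ge2}\frac{\mu^{2p}}{p!}\mathcal D_p,\qquad \mathcal D_p=\|\mathbb EQ^{\otimes p}-\mathbb EQ'^{\otimes p}\|^2.$$

By (7), some fixed $p_0$ has $\mu^{2p_0}\le r^\kappa$. The terms with $p>p_0$ sum to at most $Cr^\kappa\,\mathbb Ee^{\|Q\|^2}$. Thus (8) follows if $\mathcal D_p\le C\lambda^7r^\kappa$ for each fixed $p\ge2$. From now on, constants may depend on $p$.

Apply Plancherel's identity, and take $\omega_j\psi(\xi_j)$ as the new frequency variables. Since $\psi\le1$, with $\psi=1$ on the support of $\chi$,

$$\mathcal D_p\le C\int|\Pi|^2\min(1,\Theta^2)\prod_{j=1}^p\frac{d\xi_j\,d\omega_j}{\omega_j^2},$$

where $\xi_j\in(-2,2)$ and

$$\Pi=\mathbb E\prod_j\big\{e^{-\mathrm i\omega_jX(\xi_j)}-\mathbb Ee^{-\mathrm i\omega_jX(\xi_j)}\big\},\qquad \Theta=\sum_j\chi(\xi_j)\phi(r\omega_j).$$

Hölder's inequality gives $|\Pi|\le C\prod_j\min(1,|\omega_j|)$. Let $\mathcal V=\mathrm{Var}\sum_j\omega_jX(\xi_j)$. Each term in the expansion of $\Pi$ splits this sum into at most $p$ groups and multiplies their Gaussian characteristic functions. The variances of the groups total at least $\mathcal V/p$, so $|\Pi|\le2^pe^{-\mathcal V/(2p)}$. Combining the two bounds with powers $3/2$ and $1/2$ gives

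$$\mathcal D_p\le C\int e^{-\mathcal V/(4p)}\min(1,\Theta^2)\,d\pi,\qquad d\pi=\prod_j\min(|\omega_j|^{-1/2},\omega_j^{-2})\,d\xi_j\,d\omega_j.$$

The measure $\pi$ is finite, so the region $\mathcal V>\lambda^2$ contributes less than any power of $r$. On the remaining region, the definition of $X$ implies

$$\Big|\sum_j\omega_j\xi_j^k\Big|\le\lambda\quad(k=0,1,2),\qquad 2^{-k\gamma}\Big|\sum_j\omega_j\chi(2^k\xi_j-i)\Big|\le\lambda\quad(0\le k\le k_0,\ \text{all } i).\tag{10}$$

**Step 5: the frequency integral.** By symmetry, assume $|\omega_1|\ge\dots\ge|\omega_p|$. We may assume $|\omega_1|\ge1/r$, since otherwise $\Theta=0$. For $u\in\{2^j/r:j\ge0\}$ and $v\in\{2^j:j\ge0\}$, let $\mathcal E_{uv}$ be the part of this region on which (10) holds and

$$u\le|\omega_1|<2u,\qquad v\le\max(1,|\omega_3|)<2v.$$

If $p=2$, only $v=1$ occurs. Since $\lambda r\to0$, the first constraint in (10) forces $|\omega_2|\ge cu$.

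*The phase.* On $\mathcal E_{uv}$, (10) gives $|\omega_1+\omega_2|\le C\lambda v$ and $|\omega_1(\xi_1-\xi_2)|\le C\lambda v$. The function $\omega\mapsto\phi(r\omega)$ is odd. On $[-2u,2u]$ it has Lipschitz constant at most $C\varsigma(u)$, where

$$\varsigma(u)=r(ru)^{2\alpha_1-1}\ge r.$$

Consequently,

$$|\Theta|\le|\chi(\xi_1)-\chi(\xi_2)|\,|\phi(r\omega_1)|+|\phi(r\omega_1)+\phi(r\omega_2)|+\sum_{j\ge3}|\phi(r\omega_j)|\le C\lambda v\varsigma(u).\tag{11}$$

*The measure.* We claim that

$$\pi(\mathcal E_{uv})\le C\lambda^3u^{-4}v^{-1}\max(1/v,r)^t.\tag{12}$$

Given the other frequencies, $\omega_2$ lies in an interval of length $2\lambda$ and has weight at most $Cu^{-2}$. The variables $\omega_1$ and $\omega_3$ contribute $C/u$ and $C/v$. So the frequencies have total weight at most $C\lambda u^{-3}v^{-1}$. It remains to show that, for fixed frequencies, the allowed positions have Lebesgue measure at most $C\lambda^2u^{-1}\max(1/v,r)^t$.

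Given all the other positions, the linear constraint in (10) confines either one of $\xi_1,\xi_2$ to an interval of length $C\lambda/u$. This suffices when $v\le2\lambda$. Let $v>2\lambda$.

Suppose first that $\gamma\le2$, so $t=s$. Take the largest $k\in[0,k_0]$ with $2^{-k\gamma}v>2\lambda$, and choose $i$ with $\chi(2^k\xi_3-i)\ge1/2$. By (10), this bump must be nonzero at some $\xi_j$ with $j\ne3$. Hence

$$|\xi_3-\xi_j|\le2^{1-k}\le C\lambda\max(1/v,r)^s.$$

For each possible $j$, integrate first over one of $\xi_1,\xi_2$ that is not $\xi_j$, and then over $\xi_3$. This gives the required bound.

Suppose next that $\gamma>2$, so $t=1/2$. Two of the first three frequencies, say $\omega_i$ and $\omega_j$ with $i<j$, have the same sign. Put

$$\bar\xi=\frac{\omega_i\xi_i+\omega_j\xi_j}{\omega_i+\omega_j},\qquad \xi'=\xi_i-\xi_j.$$

This substitution preserves area, and

$$\omega_i\xi_i^2+\omega_j\xi_j^2=(\omega_i+\omega_j)\bar\xi^2+\frac{\omega_i\omega_j}{\omega_i+\omega_j}\,\xi'^2.$$

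The last coefficient has size at least $v/2$. Fix the other positions. The linear constraint confines $\bar\xi$ to an interval of length $C\lambda/u$. Given $\bar\xi$, the quadratic constraint confines $\xi'$ to a set of measure at most $C(\lambda/v)^{1/2}$. This completes the proof of (12).

*Summation.* There are $O(\lambda)$ values $v\le1/r$. Since $1+t\le2$, each satisfies

$$v^{-1-t}\min\{1,v\varsigma(u)\}^2\le\min\{1,\varsigma(u)\}^{1+t}.$$

For $v>1/r$, the terms $v^{-1}r^t$ sum to at most $2r^{1+t}\le2\min\{1,\varsigma(u)\}^{1+t}$. By (11) and (12),

$$\mathcal D_p\le Cr^\kappa+C\lambda^6\sum_uu^{-4}\min\{1,\varsigma(u)\}^{1+t}.$$

We have $\varsigma(u_1)=1$ at $u_1=r^{-2\alpha_1/(2\alpha_1-1)}$. On $[1/r,u_1]$, the summand is a power of $u$, with endpoint values

$$r^{5+t}\qquad\text{and}\qquad r^{8\alpha_1/(2\alpha_1-1)}.$$

This range contains $O(\lambda)$ terms, and beyond it the terms decay geometrically. Hence $\mathcal D_p\le C\lambda^7r^\kappa$. This proves (8) and the theorem. ∎

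### S3 Proof of Proposition 1

Let $H=n^{-1/(2\beta+1+s)}$, $\delta=c_0H^\beta$ and $\ell=(C_2H)^s$. Fix $1<\gamma_1<\min(\gamma,2)$. With $\chi$ as in S2 and independent $U_{ki}$ uniform on $[-1,1]$, put

$$G(\xi)=\sum_{k:\,1\le2^k\le1/\ell}2^{k\gamma_1}\sum_iU_{ki}\,\chi(2^{-k}\xi-i),\qquad g(x)=\frac12+HG(x/\ell).$$

Summing over the levels gives $\|g-1/2\|_\gamma\le CH\ell^{-\gamma}$. So $g\in\mathcal H$ for a large fixed $C_2$. Also $|g^{(j)}|\le CH\ell^{-j}\le CH^{1-j}$ for each $j\ge2$.

Let $\Phi$ be smooth and nondecreasing, equal to zero on $(-\infty,-1]$ and to one on $[1,\infty)$. For small $c_0$, the function

$$\delta I_{\{y\ge g(x)\}}-\delta\,\Phi\big(\{y-g(x)\}/H\big)$$

belongs to $\mathcal F(\beta,\gamma,\delta)$ and has $J^*=1$. It is bounded by $\delta$ and vanishes when $|y-g(x)|>H$.

Let $G'$ be an independent copy of $G$, and let $\Xi$ be the Lebesgue measure of $\{\xi\in[0,1/\ell]:|G-G'|\le2\}$. In the white noise model, the chi-squared divergence of this mixture from the law under $f=0$ is at most $\mathbb E\exp(Cc_0^2\Xi)-1$.

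Consider points $\xi_1<\dots<\xi_j$ in $[0,1/\ell]$. If $\xi_j-\xi_{j-1}\ge2$, take the largest $k$ with $2^{k+1}\le\xi_j-\xi_{j-1}$. Some bump of level $k$ is at least $1/2$ at $\xi_j$ and vanishes at all earlier points. Given all the other coefficients, the event $|G(\xi_j)-G'(\xi_j)|\le2$ therefore has probability at most $C(1+\xi_j-\xi_{j-1})^{-\gamma_1}$. This bound is trivial for smaller gaps. At $\xi_1$, the coarsest level gives the bound $C\ell^{\gamma_1}$.

Iterating and integrating over the ordered points yields $\mathbb E\Xi^j\le j!\,C^j\ell^{\gamma_1-1}$. For small $c_0$, the divergence is thus at most $\ell^{\gamma_1-1}\sum_{j\ge1}(Cc_0^2)^j\to0$. No estimator can then distinguish $J^*=0$ from $J^*=1$. ∎

## References

Arias-Castro, E., Candès, E. J., and Durand, A. (2011), "Detection of an anomalous cluster in a network," *Ann. Statist.*, 39, 278–304.

Arias-Castro, E., Candès, E. J., Helgason, H., and Zeitouni, O. (2008), "Searching for a trail of evidence in a maze," *Ann. Statist.*, 36, 1726–1757.

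Arias-Castro, E., Donoho, D. L., and Huo, X. (2006), "Adaptive multiscale detection of filamentary structures in a background of uniform random points," *Ann. Statist.*, 34, 326–349.

Bandeira, A. S., Niles-Weed, J., and Rigollet, P. (2020), "Optimal rates of estimation for multi-reference alignment," *Math. Stat. Learn.*, 2, 25–75.

Benjamini, I., Pemantle, R., and Peres, Y. (1998), "Unpredictable paths and percolation," *Ann. Probab.*, 26, 1198–1211.

Henneuse, H. (2024), "A geometric approach for multivariate jumps detection," arXiv:2410.03231.

Kolmogorov, A. N., and Tikhomirov, V. M. (1961), "ε-entropy and ε-capacity of sets in functional spaces," *Amer. Math. Soc. Transl. Ser. 2*, 17, 277–364.

Korostelev, A. P., and Tsybakov, A. B. (1993), *Minimax Theory of Image Reconstruction*, Springer.

Low, M. G. (1997), "On nonparametric confidence intervals," *Ann. Statist.*, 25, 2547–2554.

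Ofir, N., Galun, M., Alpert, S., Brandt, A., Nadler, B., and Basri, R. (2020), "On detection of faint edges in noisy images," *IEEE Trans. Pattern Anal. Mach. Intell.*, 42, 894–908.

Qiu, P. (2005), *Image Processing and Jump Regression Analysis*, John Wiley & Sons.

Robins, J., and van der Vaart, A. (2006), "Adaptive nonparametric confidence sets," *Ann. Statist.*, 34, 229–253.

Stein, E. M. (1993), *Harmonic Analysis: Real-Variable Methods, Orthogonality, and Oscillatory Integrals*, Princeton University Press.

Wang, G., Zou, C., and Qiu, P. (2021), "Data-driven determination of the number of jumps in regression curves," manuscript dated April 20, 2021.

Xia, Z., and Qiu, P. (2015), "Jump information criterion for statistical inference in estimating discontinuous curves," *Biometrika*, 102, 397–408.

Zou, C., Wang, G., and Li, R. (2020), "Consistent selection of the number of change-points via sample-splitting," *Ann. Statist.*, 48, 413–439.
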